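# THE EXACT RADIUS CONDITION FOR ALMOST SURE LAST ITERATE CONVERGENCE OF SHARPNESS-AWARE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) is known to converge at its last iterate when its perturbation radii $\rho_t$ decay fast enough. We determine exactly how fast. For Robbins–Monro step sizes $\eta_t$ and nonincreasing radii, the gradient tends to zero almost surely on all smooth, lower bounded objectives with a $\nu$-Hölder Hessian if and only if $\sum_t\eta_t\rho_t^{2+2\nu}<\infty$. The case $\nu=0$ is plain smoothness. Neither gradients nor iterates are assumed bounded. Whenever the series diverges, even noise-free SAM in the plane can return infinitely often to gradients of any prescribed size.

## 1 OVERVIEW

We study the problem

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

for a smooth and possibly non-convex $f$. To favor flat minima, Foret et al. (2021) proposed SAM, which evaluates the gradient at a perturbed point:

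$$x_{t+\frac12}=x_t+p_t,\qquad x_{t+1}=x_t-\eta_t\,g_{t+\frac12},\qquad p_t=\rho_t\,g_t/\|g_t\|. \tag{2}$$

Here $g_t$ and $g_{t+\frac12}$ are stochastic gradients at $x_t$ and $x_{t+\frac12}$, and $p_t=0$ if $g_t=0$.

Training returns the final iterate of a single run, so one wants $\nabla f(x_t)\to0$ almost surely. Nam, Chung & Lee (2023), building on Liu & Yuan (2022), proved this for bounded gradients and $\sum\rho_t^2<\infty$. Khanh et al. (2024) proved it for noise-free SAM with small radii satisfying $\sum\eta_t\rho_t<\infty$. For a constant radius, Si & Yun (2023) and Adly & Le (2026) showed that the average or best gradient norm reaches a floor of order $\rho$, which cannot be removed. These results leave open which schedules make the last iterate converge.

We give a necessary and sufficient condition. The last column below specializes to $\eta_t=(t+1)^{-a}$ and $\rho_t=(t+1)^{-b}$, with $\frac12<a\le1$ and $b\ge0$.

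| Result | Noise | Radius condition | Polynomial schedules |
|---|---|---|---|
| Nam et al. (2023) | yes | $\sum\rho_t^2<\infty$, sufficient | $b>1/2$ |
| Khanh et al. (2024) | no | $\sum\eta_t\rho_t<\infty$, sufficient | $b>1-a$ |
| Here, Lipschitz gradient | yes | $\sum\eta_t\rho_t^2<\infty$, exact | $b>(1-a)/2$ |
| Here, also Lipschitz Hessian | yes | $\sum\eta_t\rho_t^4<\infty$, exact | $b>(1-a)/4$ |

Sufficiency of $\sum\eta_t\rho_t^2<\infty$ is what the usual descent estimate for biased SGD gives (see Ajalloeian & Stich, 2020). Our contributions are convergence beyond this threshold, where the squared bias need not be summable, and a counterexample for every nonincreasing schedule that violates the condition.

## 2 LAST ITERATE CONVERGENCE OF SAM: THE EXACT CONDITION

Fix $\nu\in[0,1]$ and $L,M>0$, and put $q=2+2\nu$. Let $\mathcal S_\nu$ be the class of functions with an $L$-Lipschitz gradient which, if $\nu>0$, also satisfy $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$. The starting point and the schedules $\eta_t>0$, $\rho_t\ge0$ are deterministic. Let $\mathcal F_t$ be the history before step $t$. We assume the following.

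**(A.1)** $f\in\mathcal S_\nu$ and $f\ge f^*$ for some $f^*\in\mathbb R$.

**(A.2)** With $\sigma^2(x)=A(f(x)-f^*)+B\|\nabla f(x)\|^2+C$ for constants $A,B,C\ge0$, one of two sampling schemes is used.

- *Fresh samples.* Given $\mathcal F_t$ and $p_t$, the vector $g_{t+\frac12}$ has mean $\nabla f(x_{t+\frac12})$ and variance at most $\sigma^2(x_{t+\frac12})$. In this scheme $p_t$ may be **any** random vector with $\|p_t\|\le\rho_t$.
- *Shared samples.* In (2), $g_t=\nabla f_{\xi_t}(x_t)$ and $g_{t+\frac12}=\nabla f_{\xi_t}(x_{t+\frac12})$ for i.i.d. $\xi_t$. Every $f_\xi$ lies in $\mathcal S_\nu$, and $\nabla f_\xi(x)$ has mean $\nabla f(x)$ and variance at most $\sigma^2(x)$. If $\nu>0$, the radii are nonincreasing.

**(A.3)** $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

The main tool is a deterministic, dimension-free inequality. It shows that an error in the *location* of a gradient costs less than an error in its *value*.

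**Lemma 1.** *For every $\gamma>0$ there is a constant $C_\gamma=C(\gamma,L,M,\nu)$ with the following property. Let $f\in\mathcal S_\nu$, let $p,e:[a,b]\to\mathbb R^d$ be bounded and measurable, and let $X$ be a Lipschitz curve with $X'=-\nabla f(X+p)+e$ almost everywhere. Then*

$$f(X(b))-f(X(a))\le\gamma\big(1+\|\nabla f(X(a))\|^2\big)+9\int_a^b\|e\|^2+C_\gamma\int_a^b\|p\|^{2+2\nu}.$$

**Theorem 1 (sufficiency).** *Assume (A.1)–(A.3) and*

$$\sum_{t}\eta_t\,\rho_t^{\,2+2\nu}<\infty. \tag{3}$$

*Then, almost surely, $f(x_t)$ converges to a finite limit and $\|\nabla f(x_t)\|\to0$.*

**Theorem 2 (necessity).** *Let $\{\eta_t\}$ be bounded and $\{\rho_t\}$ nonincreasing, and suppose that (3) fails. For every $G>0$ there is $f\in\mathcal S_\nu\cap C^\infty(\mathbb R^2)$, bounded below and with bounded gradient, such that noise-free SAM started at the origin never meets a stationary point and satisfies*

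$$\|\nabla f(x_t)\|\ge G\quad\text{for infinitely many }t.$$

Noise-free SAM belongs to both sampling schemes, so the two theorems combine.

**Corollary 1.** *Assume (A.3), let $\{\rho_t\}$ be nonincreasing, and fix either sampling scheme. Then $\nabla f(x_t)\to0$ almost surely for all problems satisfying (A.1)–(A.2) if and only if (3) holds.*

With shared samples, no further smoothness raises the exponent above $4$.

**Theorem 3 (saturation).** *Assume (A.3), $\rho_t\downarrow0$ and $\sum\eta_t\rho_t^4=\infty$, and let $G>0$. There are a shared-sample problem on $\mathbb R^2$ and a starting point such that $f\ge0$, each derivative of positive order of $f_\xi$ is bounded uniformly in $x$ and $\xi$, and with probability at least $\frac12$ we have $\|\nabla f(x_t)\|\ge G$ infinitely often.*

The proofs are in Appendices E–H.

## 3 CONCLUSION

One series decides whether a nonincreasing radius schedule guarantees last iterate convergence of SAM. Its exponent grows from $2$ to $4$ with the regularity of the Hessian. The results are asymptotic and give no rate. Our counterexamples have unbounded trajectories, and we do not determine the exact condition for coercive objectives or for non-monotone radii.

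## A THE TWO FORMS OF STOCHASTIC SAM

Implementations usually compute both gradients in (2) on one mini-batch, which is the shared scheme. Then $g_{t+\frac12}$ is in general a biased estimator of $\nabla f(x_{t+\frac12})$. Drawing a second, independent mini-batch gives the fresh scheme.

The proof of Nam et al. (2023) uses both the bound $\|g_t-g_{t+\frac12}\|\le L\rho_t$ and unbiasedness at $x_{t+\frac12}$. Theorem 1 treats each scheme on its own. In the fresh scheme it also covers random, averaged or adversarial perturbation directions, and the radii need not be monotone or tend to zero.

## B BEST ITERATE VS LAST ITERATE

For noise-free SAM with a constant radius $\rho$ and a constant step at most $1/L$, the smallest gradient norm seen is asymptotically at most $L\rho$ (Adly & Le, 2026, Corollary 4). Theorem 2 applies to these schedules, and $G$ is independent of $L$, $M$ and $\rho$. Thus the last iterate has no analogous floor: no function of $L,M,\rho$ bounds $\limsup_t\|\nabla f(x_t)\|$.

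Bounds on this limit superior in terms of the bias do exist for bounded trajectories of sufficiently regular objectives (Tadić & Doucet, 2017). Boundedness of the trajectory is not assumed here or by Nam et al. (2023).

## C REMARKS ON THE ASSUMPTIONS

The variance bound in (A.2) is that of Khaled & Richtárik (2020). Under (A.3), each of the two earlier radius conditions in Section 1 implies (3) for every $\nu$. The objective in Theorem 2 satisfies all the assumptions that Nam et al. (2023) place on $f$, including the bounded gradient.

We use two standard consequences of (A.1):

$$\|\nabla f(x)\|^2\le2L(f(x)-f^*),\qquad f(y)-f^*\le2(f(x)-f^*)+L\|y-x\|^2. \tag{4}$$

Write $\Delta_t=f(x_t)-f^*$, and let $K$ denote finite deterministic constants that may change from line to line. In both schemes, (4) and (A.2) give

$$\mathbb E\big[\|g_{t+\frac12}\|^2\mid\mathcal F_t\big]\le K(1+\rho_t^2+\Delta_t). \tag{5}$$

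By induction, $\mathbb E\Delta_t<\infty$ for each $t$.

## D CLASSICAL THEOREMS USED

**Robbins & Siegmund (1971).** Let $Y_t,P_t,Q_t\ge0$ be adapted, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+\beta_t)Y_t-P_t+Q_t$ for constants $\beta_t\ge0$. If $\sum\beta_t<\infty$ and $\sum Q_t<\infty$ almost surely, then almost surely $Y_t$ has a finite limit and $\sum P_t<\infty$.

**Martingale convergence.** A square integrable martingale converges almost surely on the event that the conditional variances of its increments are summable.

**Schauder's theorem.** A continuous map from a nonempty compact convex subset of a Banach space to itself has a fixed point.

## E PROOF OF LEMMA 1

If $\nu=0$, put $r=X'+\nabla f(X)$. Then $(f\circ X)'\le\frac14\|r\|^2\le\frac12(L^2\|p\|^2+\|e\|^2)$, and we integrate.

Now let $\nu>0$ and $a<b$. We follow a moving average of the query point $Y=X+p$, with an averaging time $T(s)$ adapted to the whole trajectory. Set

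$$\tau=\min\{\gamma,1/(8L)\},\qquad\theta(T)=(8MT)^{-1/\nu}.$$

All functions differentiated below are Lipschitz, and identities for derivatives hold almost everywhere.

**Step 1: choice of the averaging time.** Let $\mathcal K$ be the set of $\frac12$-Lipschitz functions $T:[a,b]\to[\tau,\infty)$ with $T(a)=T(b)=\tau$. It is convex and compact in $C[a,b]$. For $T\in\mathcal K$ define $z$, $E$ and $h$ by

$$z'=\frac{Y-z}{T},\quad z(a)=X(a),\qquad E=X-z+T\nabla f(z),$$

$$h=\min\Big\{\tau+b-a,\ \max\Big\{\tau,\frac1{8M\|E\|^\nu}\Big\}\Big\},$$

where $1/0=\infty$. Send $T$ to the function

$$s\mapsto\min\Big\{\tau+\frac{s-a}2,\ \tau+\frac{b-s}2,\ \min_{r\in[a,b]}\Big(h(r)+\frac{|s-r|}2\Big)\Big\}. \tag{6}$$

This function belongs to $\mathcal K$. The equation for $z$ is linear and $T\ge\tau$, so $z$, $E$, $h$ and (6) depend continuously on $T$ in the supremum norm. From now on $T$ is a fixed point, given by Schauder's theorem. Since $T\le h$,

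$$\|E(s)\|\le\theta(T(s))\quad\text{whenever }T(s)>\tau. \tag{7}$$

Let $O=\{s\in(a,b):\|E(s)\|<\theta(T(s))\}$, an open set. On $O$ we have $T<h$, because $T<\tau+b-a$ everywhere. We claim that on each component $(\alpha,\beta)$ of $O$,

$$T(s)=\min\Big\{T(\alpha)+\frac{s-\alpha}2,\ T(\beta)+\frac{\beta-s}2\Big\}. \tag{8}$$

If the minimum in (6) is attained by a term $h(r)+|s-r|/2$, then $T(r)\ge T(s)-|s-r|/2=h(r)$. Hence $T(r)=h(r)$ and $r\notin O$. The other two terms correspond to $r=a$ and $r=b$. In every case $T(s)=T(r)+|s-r|/2$ for some $r\notin(\alpha,\beta)$. Since $T$ is $\frac12$-Lipschitz, (8) follows.

**Step 2: a Lyapunov function.** Put

$$g=\nabla f(z),\quad v=z',\quad\pi=p/T,\quad W=E/T,\quad Z=\|E\|^2/T,\quad D=\|v\|^2+\|W\|^2.$$

Then $g=W-v+\pi$. Since $Y-z=Tv$, the remainder $R=\nabla f(Y)-g-\nabla^2f(z)(Y-z)$ satisfies

$$\|R\|\le\min\{M(T\|v\|)^{1+\nu},\,2LT\|v\|\}.$$

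Where $T>\tau$, (7) gives $\|W\|\|R\|\le MT\|E\|^\nu\|W\|^{1-\nu}\|v\|^{1+\nu}\le D/8$. Where $T=\tau$, we have $\|W\|\|R\|\le\frac14\|W\|\|v\|$. In both cases

$$\|W\|\|R\|\le D/8. \tag{9}$$

When we differentiate $E$, the Hessian terms cancel:

$$E'=-\nabla f(Y)+e-v+T'g+\nabla^2f(z)(Y-z)=-W-\pi-R+e+T'g.$$

Since $Z'=2\langle W,E'\rangle-T'\|W\|^2$, we obtain

$$Z'=-(2-T')\|W\|^2-2T'\langle W,v\rangle-2(1-T')\langle W,\pi\rangle+2\langle W,e-R\rangle.$$

By (9) and $|T'|\le\frac12$,

$$|Z'|\le6D+2\|\pi\|^2+\|e\|^2. \tag{10}$$

Let $V=f(z)+Z/2$. Using $(f\circ z)'=\langle W-v+\pi,v\rangle$, we find

$$V'=-\|v\|^2-\Big(1-\frac{T'}2\Big)\|W\|^2+(1-T')\langle W,v\rangle+\langle\pi,v-(1-T')W\rangle+\langle W,e-R\rangle.$$

The first three terms sum to at most $-\frac{1+T'}2\|v\|^2-\frac12\|W\|^2\le-D/4$. Therefore

$$V'\le-\frac D8+(2\|\pi\|+\|e\|)\sqrt D\le-\frac D{16}+32\|\pi\|^2+8\|e\|^2. \tag{11}$$

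**Step 3: dissipation pays for short averaging times.** Put $U=\theta(T)^2/T$ and $N=\theta(T)^2/T^2$. Then $U'=-(1+2/\nu)T'N$. Since $U(a)=U(b)$,

$$\int_a^bN=\int_a^b(1+2T')N.$$

Outside $O$, the integrand on the right is at most $2N\le2\|W\|^2$. By (8), each component $(\alpha,\beta)$ of $O$ splits at a point $\alpha'\in[\alpha,\beta]$, with $T'=\frac12$ before $\alpha'$ and $T'=-\frac12$ after it. After $\alpha'$ the integrand vanishes. Before $\alpha'$ it equals $2N\le-2U'$. So the component contributes at most $2(U(\alpha)-U(\alpha'))$.

If $\alpha=a$, this is at most $2U(a)$. If $a<\alpha<\alpha'$, then $U(\alpha)\le Z(\alpha)$ because $\alpha\notin O$, and $U(\alpha')\ge Z(\alpha')$ by (7). The contribution is then at most $2\int_\alpha^{\alpha'}|Z'|$. Summing over components and using (10),

$$\int_a^bN\le2U(a)+\int_a^b\big(14D+4\|\pi\|^2+2\|e\|^2\big). \tag{12}$$

**Step 4: conclusion.** The number $U(a)=\theta(\tau)^2/\tau$ depends only on $\gamma,L,M,\nu$. Choose $0<\varepsilon\le2^{-14}$ with $128\varepsilon U(a)\le\gamma$. If $\|p\|^2>\varepsilon\theta(T)^2$, then $1/T=8M\theta(T)^\nu\le8M\varepsilon^{-\nu/2}\|p\|^\nu$. Hence, at every time,

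$$\|\pi\|^2\le\varepsilon N+64M^2\varepsilon^{-\nu}\|p\|^q.$$

Integrate, insert (12), and absorb $4\varepsilon\int\|\pi\|^2$ into the left side:

$$\int\|\pi\|^2\le4\varepsilon U(a)+28\varepsilon\int D+4\varepsilon\int\|e\|^2+128M^2\varepsilon^{-\nu}\int\|p\|^q.$$

Since $32\cdot28\,\varepsilon<1/16$, integrating (11) gives

$$V(b)-V(a)\le\gamma+9\int\|e\|^2+2^{12}M^2\varepsilon^{-\nu}\int\|p\|^q.$$

At the left endpoint, $V(a)=f(X(a))+\frac\tau2\|\nabla f(X(a))\|^2$. At the right endpoint $T=\tau\le1/L$, so

$$V(b)=f(z)+\langle g,X-z\rangle+\frac{\|X-z\|^2}{2\tau}+\frac\tau2\|g\|^2\ge f(X(b)).\qquad\square$$

## F PROOF OF THEOREM 1

### F.1 Fresh samples, and shared samples with $\nu=0$

Write $g_{t+\frac12}=\nabla f(x_t+\tilde p_t)+b_t+\zeta_t$ as follows.

- For fresh samples, $\tilde p_t=p_t$ and $b_t=0$.
- For shared samples with $\nu=0$, $\tilde p_t=0$ and $b_t=\mathbb E[g_{t+\frac12}\mid\mathcal F_t]-\nabla f(x_t)$, so that $\|b_t\|\le L\rho_t$.

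In both cases $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\sum\eta_t\|b_t\|^2\le K$. The bound (5) also holds for $\zeta_t$ and for $\nabla f(x_t+\tilde p_t)$. Moreover $\sum\eta_t^2(1+\rho_t^2)<\infty$, because $\rho_t^2\le1+\rho_t^q$.

**Step 1: filtering the noise.** We use an auxiliary sequence, in the spirit of perturbed iterate analysis (Mania et al., 2017). Choose $t_0$ with $\eta_t\le1$ for $t\ge t_0$, and define

$$m_{t_0}=0,\qquad m_{t+1}=(1-\eta_t)m_t+\eta_t\zeta_t,\qquad s_t=\sum_{i=t_0}^{t-1}\eta_i.$$

Then

$$\mathbb E[\|m_{t+1}\|^2\mid\mathcal F_t]\le(1-\eta_t)\|m_t\|^2+K\eta_t^2(1+\rho_t^2+\Delta_t). \tag{13}$$

Let $X$ be piecewise linear with $X(s_t)=x_t+m_t$. On $(s_t,s_{t+1})$ we have $X'=-\nabla f(x_t+\tilde p_t)-b_t-m_t$. On this interval set $p=\tilde p_t$ and $e=X'+\nabla f(X+p)$. Smoothness gives

$$\|e\|\le L\|X-x_t\|+\|b_t\|+\|m_t\|\le K\big(\|m_t\|+\|b_t\|+\eta_t\|\nabla f(x_t+\tilde p_t)\|\big).$$

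Taking expectations in (13) and summing bounds $\mathbb E\|m_n\|^2+\sum_{t_0\le t<n}\eta_t\mathbb E\|m_t\|^2$. Consequently

$$\mathbb E\|m_n\|^2+\mathbb E\int_0^{s_n}\|e\|^2\le K+K\sum_{t<n}\eta_t^2\,\mathbb E\Delta_t. \tag{14}$$

By (3), $\int_0^\infty\|p\|^q\le K$.

**Step 2: stability.** Apply Lemma 1 with $\gamma=1$ to each sample path on $[0,s_n]$. Together with (4) and (14), it gives

$$\mathbb E\Delta_n\le2\,\mathbb E[f(X(s_n))-f^*]+L\,\mathbb E\|m_n\|^2\le K+K\sum_{t<n}\eta_t^2\,\mathbb E\Delta_t.$$

Gronwall's inequality yields $\sup_n\mathbb E\Delta_n<\infty$. By (14), $\int_0^\infty\|e\|^2<\infty$ almost surely. The Robbins–Siegmund theorem applied to (13) shows that $\|m_t\|$ converges and $\sum\eta_t\|m_t\|^2<\infty$. Hence $m_t\to0$ almost surely.

**Step 3: convergence.** Fix a path with these properties and put $\phi=f(X)-f^*$. By Lemma 1 and (4), for all $b\ge a$,

$$\phi(b)\le(1+2L\gamma)\phi(a)+\gamma+\int_a^\infty\big(9\|e\|^2+C_\gamma\|p\|^q\big).$$

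Thus $\phi$ is bounded and $\limsup\phi\le(1+2L\gamma)\liminf\phi+\gamma$. Letting $\gamma\to0$ shows that $\phi$ converges.

The error $r=X'+\nabla f(X)$ satisfies $\|r\|\le L\|p\|+\|e\|$. By Hölder's inequality, $\int_s^{s+1}\|r\|^2\to0$. Since $2\phi'\le-\|\nabla f(X)\|^2+\|r\|^2$, also $\int_s^{s+1}\|\nabla f(X)\|^2\to0$, and therefore $\int_s^{s+1}\|X'\|\to0$. It follows that

$$\|\nabla f(X(s))\|\le\int_s^{s+1}\big(\|\nabla f(X)\|+L\|X'\|\big)\to0.$$

As $X(s_t)-x_t=m_t\to0$, both conclusions pass to $x_t$.

### F.2 Shared samples with $\nu>0$

Here $\rho_t\downarrow0$, and we consider only $t$ with $\rho_t\le1$. To first order, SAM descends on a loss penalized by the gradient norm (Wen et al., 2022; Compagnoni et al., 2023). That loss is nonsmooth, so we use its Moreau envelope, following Davis & Drusvyatskiy (2019). With $\Lambda=L+2M$, define

$$h(x)=\mathbb E\|\nabla f_\xi(x)\|,\qquad F_t=f-f^*+\rho_th,\qquad\Phi_t(x)=\min_z\{F_t(z)+\Lambda\|z-x\|^2\}.$$

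The function $h$ is nonnegative and $L$-Lipschitz. Hence the minimum is attained and $0\le\Phi_{t+1}\le\Phi_t$. By (4), $\Delta_t\le2\Phi_t(x_t)$.

Condition on $\mathcal F_t$, and write $x=x_t$, $\rho=\rho_t$ and $v_t=\mathbb E[g_{t+\frac12}\mid\mathcal F_t]$. Let $n_\xi=\nabla f_\xi(x)/\|\nabla f_\xi(x)\|$, with $0/0=0$, and let $k=\mathbb E_\xi[\nabla^2f_\xi(x)n_\xi]$. For any $z$, with $r=\|z-x\|$, Taylor's formula gives

$$\|v_t-\nabla f(x)-\rho k\|\le M\rho^{1+\nu},$$

$$h(z)\ge\mathbb E_\xi\langle n_\xi,\nabla f_\xi(z)\rangle\ge h(x)+\langle k,z-x\rangle-Mr^{1+\nu}.$$

Considering $r\le\rho$ and $r>\rho$ separately shows that $\rho r^\nu\le\rho^{1+\nu}+r$. Therefore

$$F_t(z)-F_t(x)-\langle v_t,z-x\rangle\ge-\Big(\frac L2+M\Big)r^2-2M\rho^{1+\nu}r\ge-\Lambda r^2-M\rho^q.$$

Take for $z$ a minimizer defining $\Phi_t(x)$, and put $\Gamma_t=F_t(x_t)-\Phi_t(x_t)\ge0$. The last inequality reads $\langle v_t,z-x\rangle\le-\Gamma_t+M\rho^q$. Since $\Phi_{t+1}(x_{t+1})\le F_t(z)+\Lambda\|z-x_{t+1}\|^2$, expanding the square and using (5) gives

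$$\mathbb E[\Phi_{t+1}(x_{t+1})\mid\mathcal F_t]\le(1+K\eta_t^2)\Phi_t(x_t)-2\Lambda\eta_t\Gamma_t+K(\eta_t\rho_t^q+\eta_t^2).$$

So, almost surely, $\Phi_t(x_t)$ converges and $\sum\eta_t\Gamma_t<\infty$. Smoothness of $f$ and the Lipschitz bound on $h$ give, after optimizing over $z$,

$$\frac{(\|\nabla f(x_t)\|-L\rho_t)_+^2}{4\Lambda+2L}\le\Gamma_t\le\frac{(\|\nabla f(x_t)\|+L\rho_t)^2}{4\Lambda-2L}. \tag{15}$$

Almost surely $\Delta_t$ is bounded. By (5), $v_t$ is then bounded and the martingale $\sum\eta_t(g_{t+\frac12}-v_t)$ converges almost surely. Fix such a path, and suppose that $\|\nabla f(x_t)\|\ge3\delta>0$ infinitely often.

There is then $c>0$ such that, for every large such $t$, we have $\|x_i-x_t\|\le\delta/L$ for all $i\ge t$ with $\sum_{j=t}^{i-1}\eta_j\le c$. These indices have total step size greater than $c$ and satisfy $\|\nabla f(x_i)\|-L\rho_i\ge\delta$. By (15), arbitrarily late tails of $\sum\eta_i\Gamma_i$ exceed $c\delta^2/(4\Lambda+2L)$, a contradiction.

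Hence $\nabla f(x_t)\to0$. Then $\Gamma_t\to0$ by (15), and $\rho_th(x_t)\to0$ because $h(x_t)^2\le K(1+\Delta_t)$. So $\Delta_t=\Phi_t(x_t)+\Gamma_t-\rho_th(x_t)$ converges. $\square$

## G PROOF OF THEOREM 2

Write points of the plane as $(u,w)$. We build a stair that SAM climbs, then assemble rescaled stairs and occasional steep descents into one objective. Let $\chi_{\alpha,\beta}$ denote a smooth nondecreasing function equal to $0$ on $(-\infty,\alpha]$ and to $1$ on $[\beta,\infty)$. Put $\delta=10^{-3}$.

**Lemma 2.** *There is $Q\in C^\infty(\mathbb R^2)$, with each derivative of positive order bounded, such that $Q\ge-u-1$ everywhere, $Q=-u$ for $u\le-6$, and $Q=48-u$ for $u\ge5$. Moreover, for every $r\in[1,1+\delta]$, the velocity*

$$b_r(x)=-\nabla Q\big(x+r\nabla Q(x)/\|\nabla Q(x)\|\big)$$

*is well defined at the following points and satisfies:*

*(a) if $u\le2$, then $b_r(u,0)=(\beta,0)$ for some $\beta\ge1$;*

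*(b) if $u\ge2$, then the first coordinate of $b_r(u,w)$ is at least $\frac12$ for every $w$.*

*Proof.* The idea is to make the query point cross the rise of the stair while it moves backwards. Let $\mathcal C$ be the union of the ray $\{u\le-0.6,\ w=0.8\}$, the short arc of the unit circle from $(-0.6,0.8)$ to $(-0.8,0.6)$, and the ray $\{u\ge-0.8,\ w=0.6\}$. Define

$$\Xi=\big(1-\chi_{0.76,\,0.78}(w)\big)\big(1-\chi_{-0.72,\,-0.7}(u)\,\chi_{0.62,\,0.64}(w)\big),$$

$$\Theta=1-\big(1-\chi_{-0.5,\,0}(u)\big)\big(1-\chi_{-1,\,-0.9}(u)\,\Xi\big).$$

Then $0\le\Theta\le1$, with $\Theta=0$ for $u\le-1$ and $\Theta=1$ for $u\ge0$. We claim that

$$\partial_w\Theta=0\quad\text{and}\quad\partial_u\Theta\le0\quad\text{at distance less than }0.01\text{ from }\mathcal C. \tag{16}$$

Within that distance, $\Theta=0$ near the upper ray, $\Theta=1$ near the lower ray, and $\Theta=\Xi$ near the arc. Arc points with $w\ge0.75$ have $u>-0.67$, so $\Xi=0$ near them. Arc points with $w\le0.65$ have $u<-0.75$, so $\Xi=1$ near them. Near the other arc points, $\Xi=1-\chi_{-0.72,\,-0.7}(u)$. This proves (16).

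Next put

$$P=\chi_{-4,\,-3},\qquad\psi=\tfrac43\chi_{-6,\,-5.5}-\tfrac7{12}\chi_{0,\,\delta}-\tfrac34\chi_{4,\,5}.$$

Choose $0<\omega<\frac12$ with $\omega\sup|\psi'|\le\frac12$ and $\omega<\inf_u\frac43/\|(48P'(u)-1,\frac43)\|$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, supported in $(-\omega,\omega)$, and equal to $1$ near $0$. Define

$$Q(u,w)=-u+48\big[(1-\kappa(w))\Theta(u,w)+\kappa(w)P(u)\big]+\kappa(w)\,w\,\psi(u).$$

The stated bounds and values of $Q$ follow directly. On the axis, $\nabla Q(u,0)=(48P'(u)-1,\psi(u))$. We check (a) in three ranges.

- If $u\le-5.5$, the gradient is $(-1,\psi)$ with $0\le\psi\le\frac43$. The query point has first coordinate at most $-6.1$, so $b_r=(1,0)$.
- If $-5.5\le u\le-3$, then $\psi=\frac43$. The query point has first coordinate below $-1$ and second coordinate above $\omega$, so $b_r=(1,0)$.
- If $-3\le u\le2$, the unit gradient equals $(-0.6,0.8)$ for $u\le0$, lies on the arc for $0\le u\le\delta$, and equals $(-0.8,0.6)$ for $u\ge\delta$. The query point is thus within $2\delta$ of $\mathcal C$, where $Q=-u+48\Theta$. Now (16) gives (a).

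For $u\ge0$ we have $Q=48-u+\kappa(w)w\psi(u)$, so $\partial_uQ\le-\frac12$. This gives (b). $\square$

**Step 1: constants and levels.** Since (3) fails, all $\rho_t$ are positive and $\sum\eta_t=\infty$. Call the sum of $\eta_t$ over a set of steps its *duration*, and let $\bar\eta=\sup\eta_t$. For $k\ge1$ put

$$\lambda_k=\rho_0(1+\delta)^{-k},\qquad a_k=c\lambda_k^{1+\nu},\qquad I_k=\{t:\lambda_k<\rho_t\le\lambda_{k-1}\}.$$

The *levels* $I_k$ are consecutive, possibly empty, intervals of integers. Let $d_k\in[0,\infty]$ be their durations.

Call a function *admissible* if its Hessian has norm at most $L$ and, when $\nu>0$, has $\nu$-Hölder constant at most $M/2$. The Hessian of $a_k\lambda_kQ(\cdot/\lambda_k)$ is $c\lambda_k^\nu\nabla^2Q(\cdot/\lambda_k)$, whose Hölder constant is $c$ times that of $\nabla^2Q$. We can therefore fix $c>0$ so small that, for all $k$:

- $a_k\le1$ and $\bar\eta\,a_k\sup\|\nabla Q\|\le\lambda_k$;
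- the functions $a_k\lambda_kQ(\cdot/\lambda_k)$ and $a_k\int_0^u\chi_{0,1}$ are admissible.

By dilating a bump function, choose a smooth $\Psi:\mathbb R\to[0,G]$, supported in some $[0,\ell_0]$ with $\ell_0\ge1$, such that $\int_0^u\Psi$ is admissible and $\Psi=G$ on an interval longer than $\bar\eta(G+1)$. Put

$$\ell=\ell_0+32\rho_0+\bar\eta(G+1).$$

Call level $k$ *long* if $d_k\ge3\ell/a_k$. Failure of (3) means $\sum a_k^2d_k=\infty$. The levels that are not long contribute at most $3\ell\sum a_k<\infty$, so

$$\sum_{k\text{ long}}a_k^2d_k=\infty. \tag{17}$$

In particular, every long level of finite duration is followed by a later long level.

**Step 2: three moves.** We construct $f$ and the trajectory $x_t=(u_t,w_t)$ together, from left to right. A time $t\in I_k$, with $k$ long, is a *checkpoint* if:

- $f$ has been defined on the half-plane $\{u\le u_t\}$;
- this half-plane contains all earlier iterates and query points;
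- $\nabla f=(-a_k,0)$ on the strip $u_t-2\rho_t\le u\le u_t$.

No smooth extension of $f$ to the right changes the trajectory up to a checkpoint. To begin, let $k$ be the first long level, set $f=-a_ku$, and run SAM until time $\min I_k$. This is the first checkpoint.

Each move below extends $f$ to the right, runs SAM to a new checkpoint, and discards the part of $f$ beyond it. Note that wherever $f$ is a function of $u$ alone with negative slope, the query point lies directly to the left of the iterate.

*Climb.* Extend $f$ by

$$f(x)=f(x_t)+a_k\lambda_k\Big[Q\Big(\frac{x-x_t}{\lambda_k}-(6,0)\Big)-6\Big],$$

and run until $u\ge u_t+15\lambda_k$. While the time index lies in $I_k$, Lemma 2 applies. The iterate stays on the line $w=w_t$ until $u>u_t+8\lambda_k$, and its horizontal speed is always at least $a_k/2$. Each step has length at most $\lambda_k$, so the horizontal distance covered is at most $16\lambda_k$.

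The duration is thus at most $32\lambda_k/a_k\le\ell/a_k$, and $f$ increases by at least $(48-16)a_k\lambda_k$. In particular,

$$\text{gain in }f\ \ge\ a_k^2\times\text{duration}. \tag{18}$$

*Fall.* Extend $f$ as a function of $u$ with slope $-a_k-\Psi(u-u_t)$, and run until $u\ge u_t+\ell_0+2\rho_0$. The speed lies in $[a_k,G+1]$. So the distance is at most $\ell$, the duration is at most $\ell/a_k$, and $f$ decreases by at most $(G+1)\ell$. Some iterate lands where $\Psi=G$, and there $\|\nabla f\|\ge G$.

*Switch.* Let $k'$ be the next long level. Extend $f$ as a function of $u$ with slope $-a_k+(a_k-a_{k'})\chi_{0,1}(u-u_t)$. First run until $u\ge u_t+1+2\rho_0$. This takes duration at most $\ell/a_{k'}<d_{k'}$ and lowers $f$ by at most $a_k\ell$. If the time index has not yet reached $I_{k'}$, keep running until it does. The speed during this wait is $a_{k'}$.

At a checkpoint $t\in I_k$ we choose the move by the following rule:

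1. If the remaining duration of $I_k$ is at most $\ell/a_k$, switch.
2. Otherwise, fall if $f(x_t)\ge(G+1)\ell$, and climb if not.

By the duration bounds, every climb or fall ends within $I_k$. Each move therefore ends at a checkpoint.

**Step 3: there are infinitely many falls.** The wait in a switch has duration at most

$$\frac\ell{a_k}+\sum_{k<j<k'}\frac{3\ell}{a_j}\le\frac K{a_{k'}},$$

because the $a_j$ decrease geometrically. A switch thus lowers $f$ by at most $a_k\ell+Ka_{k'}$, and the total loss over all switches is finite.

Within a long level, climbs and falls occupy a duration of at least $d_k-2\ell/a_k\ge d_k/3$. Suppose there were only finitely many falls. By (17) and (18), there would be infinitely many climbs, and the values of $f$ at checkpoints would tend to infinity. This is impossible, since every climb starts below the value $(G+1)\ell$. Hence there are infinitely many falls, and $\|\nabla f(x_t)\|\ge G$ infinitely often.

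**Step 4: properties of $f$.** Every fall advances $u$ by at least $1$. So the construction defines a smooth $f$ on the whole plane. Its gradient is bounded and is nonzero at every iterate.

The function is admissible on each strip between consecutive checkpoints, and its Hessian vanishes on the boundary lines. For two points in different strips, compare each with the point where the segment joining them leaves its strip. This gives Hölder constant at most $M$, so $f\in\mathcal S_\nu$.

Finally, climbs increase $f$, falls end at nonnegative values, and switches lose a finite total. The values at checkpoints are therefore bounded below. On the strip of a climb starting at $x_t$ we have $f\ge f(x_t)-17a_k\lambda_k$. On the other strips and on the initial half-plane, $f$ is a decreasing function of $u$ alone. Hence $f$ is bounded below. $\square$

## H PROOF OF THEOREM 3

**Step 1: a drift of order $\rho^2$.** Let $n(y)=y/\sqrt{1+y^2}$ and $\alpha(\vartheta)=\varepsilon(\cos\vartheta+\cos2\vartheta)$, and let $\vartheta$ be uniform on $[0,2\pi)$. For $m\in\mathbb R$, both $\alpha$ and $\alpha'\,n(m+\alpha)$ are derivatives of periodic functions, so they have mean zero. Taylor's formula gives, uniformly in $m$,

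$$\mathbb E\,\alpha\big(\vartheta+\rho\,n(m+\alpha(\vartheta))\big)=\rho^2\beta(m)+O(\rho^3),\qquad\beta(m)=\tfrac12\mathbb E\big[\alpha''\,n(m+\alpha)^2\big]. \tag{19}$$

The function $\beta$ is bounded and continuous. Since $\mathbb E[\alpha''\alpha^2]=-\frac32\varepsilon^3$, we have $\beta(0)=-\frac34\varepsilon^3+O(\varepsilon^5)$. Fix $\varepsilon,c,m_0>0$ such that $\beta(m)\le-3c$ for $|m|\le m_0$.

**Step 2: the problem.** Put $S_t=c\sum_{i<t}\eta_i\rho_i^2$, which tends to infinity. Define $\mu=c\rho_t^2$ on $[S_t,S_{t+1})$. Then $\mu$ is nonincreasing and

$$\int_0^\infty\mu=c^2\sum_t\eta_t\rho_t^4=\infty.$$

Let $\kappa:\mathbb R\to[0,1]$ be smooth, supported in $(0,3)$, and equal to $1$ on $[1,2]$. Set $\varphi=0$ on $(-\infty,0]$. Successively for $j=0,1,\dots$, define $\varphi'(u)=c_j\kappa(u-3j)$ on $[3j,3j+3]$, where

$$c_j=-G\ \text{ if }\varphi(3j)\ge3G,\qquad c_j=\mu(3j+3)\ \text{ otherwise.}$$

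Then $\varphi\ge0$, $\varphi'\le\mu$ on $[0,\infty)$, and each derivative of $\varphi$ is bounded. Since $\sum_j\mu(3j+3)=\infty$, we have $c_j=-G$ infinitely often.

Let $\xi=(\vartheta,\varsigma)$, with $\varsigma$ an independent uniform sign, and define

$$f_\xi(u,w)=\varphi(u)+\varepsilon\big(\sin(u+\vartheta)+\tfrac12\sin(2u+2\vartheta)\big)+\varsigma w.$$

Then $f=\mathbb Ef_\xi=\varphi(u)$, and the required derivative bounds hold.

**Step 3: SAM crosses every descent.** Write $x_t=(u_t,w_t)$ and $m=\varphi'(u_t)$. The first coordinate of $g_{t+\frac12}$ is

$$\varphi'(u_t+\rho_tn_t)+\alpha(u_t+\vartheta_t+\rho_tn_t),\qquad n_t=n\big(m+\alpha(u_t+\vartheta_t)\big).$$

It is uniformly bounded. Let $v_t$ be its conditional mean given $\mathcal F_t$. We claim that there is a deterministic $t_0$, independent of $x_0$, such that

$$t\ge t_0\ \text{ and }\ u_t\ge S_t+1\quad\Longrightarrow\quad v_t\le-c\rho_t^2. \tag{20}$$

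Take $t$ so large that $\rho_t\le1$ and $c\rho_t^2\le m_0$. Then $\varphi'\le c\rho_t^2$ on $[u_t-1,\infty)$, and in particular $m\le m_0$. If $m\ge-m_0$, then (19) gives $v_t\le c\rho_t^2-3c\rho_t^2+O(\rho_t^3)$. If $m<-m_0$, then $v_t\le-m_0+O(\rho_t)$. Since $\rho_t\to0$, this proves (20).

Now $u_t=u_0-\sum_{i<t}\eta_iv_i-N_t$, where $N_t$ is a martingale with $\mathbb EN_t^2\le K\sum_i\eta_i^2$. By Kolmogorov's maximal inequality, there is $R$, independent of $x_0$, such that $\sup_t|N_t|\le R$ with probability at least $\frac12$. Let $\bar v$ be a uniform bound on $|v_t|$, and start from

$$u_0=1+R+(\bar v+c\rho_0^2)\sum_{i<t_0}\eta_i.$$

On that event, induction with (20) gives $u_t\ge S_t+1$ for all $t$. Hence $u_t\to\infty$, while $u_{t+1}-u_t\to0$. The iterates therefore visit all but finitely many of the intervals $[3j+1,3j+2]$, and $\|\nabla f\|=G$ on infinitely many of them. $\square$
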